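# Log-concavity and sharp finite-sample Sanov bounds in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a sum of $n$ independent random vectors of norm at most one. We prove that adding Gaussian noise of variance $C\ln n\,(\ln\ln n)^2$ makes the law of $S$ log-concave, whatever the dimension and the distributions. Variance of order $\ln n$ is necessary. At this resolution we obtain matching upper and lower Sanov bounds for every set, including the determinant correction to the exponent. We also show that the Hoeffding and Efron–Stein inequalities survive conditioning on any convex event at this resolution, however improbable.

In the limit of infinite data, the empirical distribution has a convex rate function, and a sample conditioned on a convex event behaves like an independent one. For a sample of fixed size, observed through many statistics at once, both statements can fail. We show that they become true once the statistics are blurred very slightly, at a scale near $1/n$, far below the sampling error $1/\sqrt n$.

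## 1 Setup

Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates $Z_i\sim P_i$ in a measurable space $\mathcal X$, with empirical measure $\hat P_n$. Write $\mathrm D$ for relative entropy. When all $P_i=P$, the starting point of Balsubramani [3], going back to Csiszár [11], is the identity
$$-\ln\Pr(\hat P_n\in\mathcal A)=n\,\mathrm D(\omega_{\mathcal A}\,\|\,P)+\mathrm D(\mu_{\mathcal A}\,\|\,\omega_{\mathcal A}^n).$$
Here $\mu_{\mathcal A}$ is the conditional law of the sample and $\omega_{\mathcal A}$ is its marginal. The last term is the *total correlation*. The bounds of [3] place it between $0$ and $n$ times the entropy of $\omega_{\mathcal A}$. Matching bounds require evaluating it.

**Noisy statistics.** Fix a measurable $\varphi:\mathcal X\to\mathbb R^N$ with Euclidean norm $|\varphi|\le1$. For instance, $\varphi$ may list the indicators of the cells of a partition. Put
$$S=\sum_i\varphi(Z_i)=n\,\mathbb E_{\hat P_n}\varphi,\qquad Y=S+\sqrt s\,G,$$
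where $G$ is an independent standard Gaussian vector. Write the density of $Y$ as $e^{-I}$, so that $I$ is the exact finite-sample rate function. The law of $Z$ given $Y=y$ is
$$\mu_y(dz)\propto e^{-|S(z)-y|^2/2s}\prod_iP_i(dz_i),$$
and its marginals are denoted $\omega_{y,i}$. Scalars will stand for multiples of the identity matrix. Differentiation gives
$$\theta(y):=\nabla I(y)=\frac{y-\mathbb E_{\mu_y}S}{s},\qquad \nabla^2I(y)=\frac1s-\frac{\operatorname{Cov}_{\mu_y}(S)}{s^2}.\tag{1}$$

**Exponential families.** For $\theta\in\mathbb R^N$, let $P_i^\theta\propto e^{\langle\theta,\varphi\rangle}P_i$. A subscript $\theta$ refers to the product $P^\theta$ of these laws. Set
$$\Lambda(\theta)=\ln\mathbb Ee^{\langle\theta,S\rangle},\qquad \Sigma_\theta=\operatorname{Cov}_\theta(S),\qquad d_\theta=\operatorname{tr}\Sigma_\theta(s+\Sigma_\theta)^{-1}.$$
The effective dimension $d_\theta$ is at most $\min(N,n/s)$. We call $f=\sum_if_i(Z_i)$ *additive* if each $f_i$ is bounded and measurable.

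## 2 Main results

There is a universal constant $C_0$ such that all four theorems below hold whenever
$$0<\delta\le\tfrac14,\qquad s\ge C_0\,\delta^{-2}\,\ell\,(\ln\ell)^2,\qquad\text{where }\ell=\ln(n/\delta).\tag{2}$$
There is no condition on $N$, on the $P_i$, or on the covariance.

### 2.1 A convex rate function at every sample size

**Theorem 1.** *The law of $Y$ is log-concave. More precisely, at every $y\in\mathbb R^N$, with $\Sigma=\Sigma_{\theta(y)}$,*
$$-\delta\,\Sigma(s+\Sigma)^{-2}\ \preceq\ \nabla^2I(y)-(s+\Sigma)^{-1}\ \preceq\ \delta\,\Sigma(s+\Sigma)^{-2}.$$

So the curvature of $I$ is within a factor $1\pm\delta$ of the Gaussian prediction, even in the farthest tails.

For fixed $\delta$, condition (2) is optimal up to the factor $(\ln\ell)^2$. Indeed, let $S$ be a sum of $n$ fair signs. A log-concave density of variance at least $n$ is bounded by $n^{-1/2}$, so its total variation is at most $2n^{-1/2}$. Log-concavity of $Y$ therefore forces
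$$e^{-\pi^2s/2}=|\mathbb Ee^{i\pi Y}|\le \frac{2}{\pi\sqrt n},$$
and hence $s\ge\pi^{-2}\ln n$.

### 2.2 Matching bounds for every set

Define
$$I_\pm(y)=\sup_\theta\Big\{\langle\theta,y\rangle-\Lambda(\theta)-\frac s2|\theta|^2+\frac12\ln\det\big(2\pi(s+\Sigma_\theta)\big)\pm\frac\delta2d_\theta\Big\}.$$

**Theorem 2.** *We have $I_-\le I\le I_+$ everywhere. Hence, for every Borel set $\mathcal A\subseteq\mathbb R^N$,*
$$\int_{\mathcal A}e^{-I_+}\le\Pr(Y\in\mathcal A)\le\int_{\mathcal A}e^{-I_-}.$$
*For every $y$, with $\theta=\theta(y)$, the total correlation satisfies*
$$\Big|\,\mathrm D\Big(\mu_y\,\Big\|\,\prod_i\omega_{y,i}\Big)-\frac12\big(\ln\det(1+\Sigma_\theta/s)-d_\theta\big)\Big|\le2\delta\,d_\theta .$$

For i.i.d. data, the first three terms alone have supremum $\min_Q\{n\mathrm D(Q\|P)+|n\mathbb E_Q\varphi-y|^2/2s\}$. This is the Sanov exponent. Apart from the normalizing constant of the noise, the correction to it is $\frac12\ln\det(1+\Sigma_\theta/s)$. Since $d_\theta\le\ln\det(1+\Sigma_\theta/s)$, the theorem determines that correction within a factor $1\pm\delta$ in every dimension. The two probability bounds are always within a factor $e^{\delta\min(N,n/s)}$ of each other.

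The noise can be exchanged for an enlargement of the set. Let $\mathcal A^r$ be the closed $r$-neighbourhood of $\mathcal A$ in the maximum norm, with $r=\sqrt{2s\ln 4N}$, and let $\tau=\sup_{y\in\mathcal A}\|\theta(y)\|_\infty$. Then
$$\Pr(S\in\mathcal A)\le2\Pr(Y\in\mathcal A^r),\qquad \Pr(S\in\mathcal A^{r+s\tau})\ge\tfrac12\Pr(Y\in\mathcal A).\tag{3}$$

### 2.3 A dimension-free Gibbs conditioning principle

**Theorem 3.** *Let $\mu$ be either $\mu_y$, or the law of $Z$ given $Y\in\mathcal A$ for a convex set $\mathcal A$ with nonempty interior.*

*(a) Every additive $f$ satisfies $\operatorname{Var}_\mu f\le(1+2\delta)\sum_i\operatorname{Var}_\mu f_i$.*

*(b) If each $f_i$ takes values in $[0,1]$, then $\mu(f-\mathbb E_\mu f\ge nt)\le e^{-2nt^2/(1+2\delta)}$ for all $t\ge0$.*

*(c) Every bounded $F(Z)$ satisfies $\operatorname{Var}_\mu F\le(en)^{4\delta}\sum_i\mathbb E_\mu\operatorname{Var}_\mu(F\mid Z_{-i})$.*

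Thus the conditioned empirical measure concentrates around its mean essentially as well as an unconditioned one, even when the total correlation is large.

Without noise this is false. Take $P$ uniform on $2n$ letters and let $S$ be the vector of counts. Condition on the segment joining the indicator vectors of two complementary halves of the alphabet. The number of observations in the first half is then $0$ or $n$, with equal probability.

Part (c) also covers every Ising model on $\{\pm1\}^n$ with density proportional to $e^{-x^\top Kx/2+\langle b,x\rangle}$, where $K\succeq0$ and $\max_iK_{ii}\le1/s$. To see this, write $sK$ as the Gram matrix of vectors $v_i$, take $S=\sum_i x_iv_i$ and $y=0$, and absorb $b$ into the $P_i$. The Gibbs sampler then has relaxation time at most $n(en)^{4\delta}$. No further assumption on the rank or norm of $K$, or on $b$, is needed.

### 2.4 A more general variance formula

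The preceding results all follow from one estimate.

**Theorem 4.** *Fix $y$ and let $\theta=\theta(y)$. Write an additive function as $f=h+\langle v,S\rangle$, where $v$ minimizes $\operatorname{Var}_\theta(f-\langle v,S\rangle)+s|v|^2$. Equivalently, $\operatorname{Cov}_\theta(h,S)=sv$. Then*
$$\big|\operatorname{Var}_{\mu_y}f-\operatorname{Var}_\theta h-s|v|^2\big|\le\delta\operatorname{Var}_\theta h.$$

If $f$ and $S$ were jointly Gaussian, the left side would vanish.

## 3 Discussion

Compactly supported measures eventually become log-concave under the heat flow [16]. Smoothing each summand separately shows that $s\ge n$ suffices here, and we know of no better general bound before Theorem 1. Log-concavity of high convolution powers of a fixed law on the integers is studied in [20].

Determinant corrections originate in the saddlepoint method [12]. Barvinok and Hartigan [4] justify them in growing dimension under spectral and, for lattice counting, arithmetic assumptions. Placing the determinant inside the optimization resembles the adaptive TAP approximation of Opper and Winther [21].

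Gibbs conditioning has been treated for thin sets [8] and for infinitely many constraints [9]. High-dimensional central limit theorems such as [14, 15, 18] control transport distances or additive errors, and so do not determine exponentially small probabilities. For Ising models, the closest results we know bound the spectral width of the interaction [13], or allow one large repulsive eigenvalue [1].

Our proof borrows several ideas. Theorem 3(a) is spectral independence in the sense of [2]. It is turned into an Efron–Stein inequality by the following known recursion [2, 7]. Let $\operatorname{es}(\mu)$ be the best constant in the inequality of Theorem 3(c), so that $\operatorname{es}(\mu)=1$ for one variable.

**Lemma 5.** *Let $\mu$ be a law of $m\ge2$ variables. Suppose that $\operatorname{Var}_\mu f\le\lambda\sum_i\operatorname{Var}_\mu f_i$ for all additive $f$, where $\lambda<m$. Then*
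$$\operatorname{es}(\mu)\le\frac{m-1}{m-\lambda}\,\sup_{i,z}\operatorname{es}\big(\mu(\cdot\mid Z_i=z)\big).$$

We also reveal a second Gaussian observation, as in stochastic localization [10], and use the associated two-step Markov chain, the proximal sampler [17]. Removing one variable at a time is the cavity method of spin glass theory. Lemma 10 is an analogue of the Bernstein inequality for the weight $e^{-|x|}$ [19], and is the source of the factor $(\ln\ell)^2$. Whether that factor can be removed from (2) remains open.

The new step is Lemma 7, an integration by parts in one coordinate. Its error is a small *relative* term plus a tiny additive term, so it can be summed over all $n$ coordinates. The induction on $n$ then needs only a crude Efron–Stein inequality, which multiplies only the additive term. This is why errors do not accumulate.

## 4 Proofs

### 4.1 Consequences of Theorem 4

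We use one fact proved in Lemma 6(a) below:
$$e^{-4/s}\le d\omega_{y,i}/dP_i^{\theta(y)}\le e^{4/s}.\tag{4}$$

**Proof of Theorem 1.** Take $f=\langle x,S\rangle$. Then $v=\Sigma(s+\Sigma)^{-1}x$, and
$$\operatorname{Var}_\theta h=s^2x^\top\Sigma(s+\Sigma)^{-2}x,\qquad \operatorname{Var}_\theta h+s|v|^2=s\,x^\top\Sigma(s+\Sigma)^{-1}x.$$
Insert Theorem 4 into (1). In particular, $\nabla^2I\succeq(1-\delta)(s+\Sigma)^{-1}\succ0$. ∎

Tilting $\mu_y$ by $e^{\langle x,S\rangle}$ gives $\mu_{y+sx}$. By convexity and (1), $S$ has covariance at most $s$ under each of these laws. Therefore
$$\mathbb E_{\mu_y}e^{\langle x,\,S-\mathbb E_{\mu_y}S\rangle}\le e^{s|x|^2/2}.\tag{5}$$
A union bound now gives (3). We have $\|\sqrt sG\|_\infty\le r$ with probability at least $1/2$. By (1) and (5), the same is true of $Y-S-s\theta(Y)$ conditionally on $Y$.

**Proof of Lemma 5.** Put $f_i=\mathbb E[F\mid Z_i]$. Then $\sum_i\operatorname{Var}f_i=\operatorname{Cov}(F,\sum_if_i)$, so Cauchy–Schwarz gives $\sum_i\operatorname{Var}f_i\le\lambda\operatorname{Var}F$. By the law of total variance,
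$$(m-\lambda)\operatorname{Var}F\le\sum_i\mathbb E\operatorname{Var}(F\mid Z_i).$$
Apply the Efron–Stein inequality of each conditional law. Every coordinate is counted $m-1$ times. ∎

**Proof of Theorem 3.** Fix $y$ and $x\in\mathbb R^N$, and decompose $f+\langle x,S\rangle=h+\langle v,S\rangle$ as in Theorem 4. We have
$$s|v|^2-s|x|^2\le-2s\langle v,x-v\rangle=-2\operatorname{Cov}_\theta(h,h-f).$$
Theorem 4 and (4) then give
$$\begin{aligned}\operatorname{Var}_{\mu_y}(f+\langle x,S\rangle)-s|x|^2&\le2\operatorname{Cov}_\theta(h,f)-(1-\delta)\operatorname{Var}_\theta h\\&\le\frac{\operatorname{Var}_\theta f}{1-\delta}\le(1+2\delta)\sum_i\operatorname{Var}_{\mu_y}f_i.\end{aligned}\tag{6}$$
Taking $x=0$ proves (a) for $\mu_y$.

Let $\Phi(y)=\mathbb E_{\mu_y}f$, so that $\nabla\Phi=\operatorname{Cov}_{\mu_y}(f,S)/s$. By (1), the supremum over $x$ of the left side of (6) equals
$$\operatorname{Var}_{\mu_y}f+\langle\nabla\Phi,(\nabla^2I)^{-1}\nabla\Phi\rangle.$$
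The Brascamp–Lieb inequality [5] states that $\operatorname{Var}\Phi\le\mathbb E\langle\nabla\Phi,(\nabla^2I)^{-1}\nabla\Phi\rangle$ under any density proportional to $e^{-I}$ on a convex set, when $\nabla^2I\succ0$. Average over $Y$ given $Y\in\mathcal A$, and use the law of total variance on both sides. This proves (a).

Tilting $\mu$ by $e^{tf}$ only changes the $P_i$. So (a) bounds the second derivative of $t\mapsto\ln\mathbb E_\mu e^{tf}$ by $(1+2\delta)n/4$. The Chernoff bound gives (b).

Conditioning on one coordinate gives a law of the same type, with $y$ or $\mathcal A$ translated. Condition (2) persists when $n$ decreases. Lemma 5 therefore gives $\operatorname{es}(\mu)\le\prod_{j=1}^{n-1}(1-2\delta/j)^{-1}\le(en)^{4\delta}$. ∎

**Proof of Theorem 2.** Fix $\theta$ and write $\Sigma=\Sigma_\theta$. For $t\ge s$ put
$$m(t)=\max_x\,\ln\mathbb E_\theta e^{-|S-x|^2/2t}.$$
Apply Theorem 1 to the laws $P_i^\theta$ with noise variance $t$. The maximizer is unique and nondegenerate, hence smooth in $t$. At the maximizer, the further tilt defined in (1) is zero. If $\Gamma_t$ is the conditional covariance of $S$ there, then $2m'(t)=\operatorname{tr}\Gamma_t/t^2$. By (1) and Theorem 1,
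$$\big|2m'(t)-\operatorname{tr}\big(t^{-1}-(t+\Sigma)^{-1}\big)\big|\le\delta\operatorname{tr}\Sigma(t+\Sigma)^{-2}.\tag{7}$$
Since $m(t)\to0$ as $t\to\infty$, integration gives
$$\big|m(s)+\tfrac12\ln\det(1+\Sigma/s)\big|\le\delta d_\theta/2.\tag{8}$$
Completing the square shows that the Legendre transform of $I$ is
$$I^*(\theta)=\Lambda(\theta)+\tfrac s2|\theta|^2+m(s)-\tfrac N2\ln(2\pi s).$$
As $I$ is convex, $I=I^{**}$. Together with (8), this proves $I_-\le I\le I_+$.

Now let $\theta=\theta(y)$. The density of $\mu_y$ with respect to $P^\theta$ is $\exp(-|S-\mathbb E_{\mu_y}S|^2/2s-m(s))$. Hence
$$\mathrm D(\mu_y\|P^\theta)=-m(s)-\operatorname{tr}\Gamma_s/2s.$$
By (7) and (8), this is within $\delta d_\theta$ of $\frac12(\ln\det(1+\Sigma/s)-d_\theta)$. It exceeds the total correlation by $\sum_i\mathrm D(\omega_{y,i}\|P_i^\theta)$, which it remains to bound.

Use the normalization of Section 4.2, in which $\theta=0$ and the summands $X_i$ are centred. The log-density of $\omega_{y,i}$ with respect to $P_i$ is $\chi(X_i)$, where $\chi(x)=\text{const}-I^{(i)}(y-x)$ and $I^{(i)}$ is the rate function without variable $i$. By the proof of Lemma 6, $\nabla\chi(X_i)$ has mean zero under $\omega_{y,i}$, and $|\nabla\chi|\le2/s$ on the convex hull of the range of $X_i$.

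A tilt of size $2/s$ changes each covariance by a factor at most $e^{4/s}$. Also $\operatorname{Cov}X_i\preceq1$. So Theorem 1 gives $0\preceq-\nabla^2\chi\preceq3(s+\Sigma)^{-1}$ on that hull. Write $|x|_*^2=x^\top(s+\Sigma)^{-1}x$. Taylor's formula yields
$$|\chi(x)-\chi(0)|\le3|x|_*\,\mathbb E_{\omega_{y,i}}|X_i|_*+\tfrac32|x|_*^2.$$
Bounding relative entropy by its symmetrization and using (4),
$$\mathrm D(\omega_{y,i}\|P_i)\le\int\big(\chi(X_i)-\chi(0)\big)\,(d\omega_{y,i}-dP_i)\le\frac Cs\,\mathbb E_{P_i}|X_i|_*^2.$$
The sum over $i$ is at most $Cd_\theta/s\le\delta d_\theta$. ∎

### 4.2 Proof of Theorem 4

We argue by induction on $n$, the empty sum being trivial. Assume that Theorem 4 holds for fewer than $n$ variables. Then so do Theorems 1 and 3 and inequality (5).

**Normalization.** Replacing $P_i$ by $P_i^\theta$ and $y$ by $y-s\theta$ leaves $\mu:=\mu_y$ unchanged. So assume $\theta=0$, that is, $\mathbb E_\mu S=y$. After a translation, $S=\sum_iX_i$ with $X_i=\varphi(Z_i)-\mathbb E_{P_i}\varphi$. The range of $X_i$ has diameter at most $2$, and $|X_i|\le2$. Write $\Sigma=\Sigma_0$.

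Let $\mathsf E_i$ integrate the $i$th coordinate against $P_i$. Put
$$\Delta_if=f-\mathsf E_if,\qquad \mathcal E(f)=\sum_i\mathbb E_\mu(\Delta_if)^2.$$
The induction hypothesis enters only through the next lemma.

**Lemma 6.**

*(a) For nonempty $J\subseteq\{1,\dots,n\}$, the density of $Z_J$ under $\mu$ with respect to $\prod_{i\in J}P_i$ lies between $e^{-4|J|^2/s}$ and $e^{4|J|^2/s}$.*

*(b) $\mathbb E_\mu[e^{\langle x,S-y\rangle}\mid Z_i]\le e^{2|x|+s|x|^2/2}$ for all $x$ and $i$.*

*(c) $\operatorname{Var}_\mu f\le2en\,\mathcal E(f)$ for all bounded $f$.*

**Error terms.** Set
$$L=C_1\ln(ns),\qquad\kappa=\sqrt{L/s},\qquad\eta=\kappa\ln L.$$
The constants $C$, $c$ and those in $O(\cdot)$ are universal, and do not depend on $C_0$ or $C_1$. We choose $C_1$ at the end of the proof. We then choose $C_0$ so large that (2) makes $\eta/\delta$ smaller than any prescribed constant. This is possible because $L(\ln L)^2/s$ is decreasing for large $s$, and at the threshold in (2) we have $L=O(C_1\ell\ln C_0)$. Note that $1/s\le\kappa\le\eta$.

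A vector or function is *moderate* if it is bounded by $(ns)^C$. The symbol $\varepsilon$ denotes any quantity of size at most $(ns)^Ce^{-cL}$. Square roots and moderate multiples of such quantities are again of this form.

**A second observation.** Let $\alpha=1/16$ and $a=(1-\alpha)s$. From now on $Z\sim\mu$, and
$$W=y+\alpha(S-y)+\sqrt{\alpha a}\,G$$
with a fresh standard Gaussian $G$. The expectation $\mathbb E$ and the $L^2$ norm $\|\cdot\|$ refer to this joint law. Since $1/s+\alpha/a=1/a$, the law of $Z$ given $W=w$ is
$$\pi_w\propto e^{-|S-w|^2/2a}\prod_jP_j.$$
Let $Z_i'\sim P_i$ be independent of everything else, with centred feature vector $X_i'$. For a vector field $U$ write
$$\|U\|_i=\|\langle X_i',U(W)\rangle\|,\qquad\|U\|_\Sigma^2=\sum_i\|U\|_i^2.$$

Given a moderate function $f(Z)$ and a moderate vector $u$, define
$$g=f+\langle u,S\rangle,\qquad\Phi(w)=\int g\,d\pi_w,\qquad r=g-\Phi(W),\qquad U=\nabla\Phi-u.\tag{9}$$
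Then
$$\mathbb E[r\mid W]=0,\qquad\mathbb E[rS\mid W]=a\nabla\Phi(W).\tag{10}$$
In particular, $U$ is moderate.

**Lemma 7.** *Let $b(z,w)$ be moderate, with $\int b(z,w)P_i(dz)=0$ for every $w$. Put $B=b(Z_i,W)$. Then*
$$\mathbb E[rB]=\mathbb E\big[(\Delta_if-\langle X_i,U(W)\rangle)B\big]+O(\eta)\big(\|\Delta_if\|+\|U\|_i\big)\|B\|+\varepsilon.$$

**Lemma 8.** *If $\Psi$ is smooth with moderate gradient, then $\operatorname{Var}\Psi(W)\le a\,\mathbb E|\nabla\Psi(W)|^2+\varepsilon$.*

**Moderate additive functions.** Let $h=\sum_ih_i$, with each $h_i$ moderate and centred under $P_i$. Put
$$\sigma^2=\sum_i\mathbb E_{P_i}h_i^2,\qquad v=v(h)=\frac1s\sum_i\mathbb E_{P_i}[h_iX_i].$$
Use (9) with $f=h$ and $u=sv/a$. Then $\Delta_if=h_i$, and $\mathbb E[rS\mid W]=aU+sv$, where $U$ is evaluated at $W$.

We apply Lemma 7 twice. Each time we sum over $i$ and use Cauchy–Schwarz on the errors. In the main terms and in the norms we replace $Z_i$ by $Z_i'$, which Lemma 9(b) below permits within the same errors.

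First take $B=\langle X_i,U\rangle$. This gives
$$a\mathbb E|U|^2+s\mathbb E\langle v,U\rangle=s\mathbb E\langle v,U\rangle-\|U\|_\Sigma^2+O(\eta)(\sigma+\|U\|_\Sigma)\|U\|_\Sigma+\varepsilon.$$
Hence
$$a\mathbb E|U|^2+\|U\|_\Sigma^2\le C\eta^2\sigma^2+\varepsilon.\tag{11}$$
Next take $B=h_i$. With (11), this gives
$$\mathbb E[rh]=\sigma^2-s\mathbb E\langle v,U\rangle+O(\eta\sigma^2)+\varepsilon.$$
By (10), $\mathbb E[r\langle u,S\rangle]=s\mathbb E\langle v,U\rangle+a|u|^2$. Adding the two,
$$\mathbb Er^2=\mathbb E[rg]=\sigma^2+a|u|^2+O(\eta\sigma^2)+\varepsilon.$$

Let $\Psi(w)=\Phi(w)-\langle u,w\rangle$, so that $\nabla\Psi=U$. Lemma 8 and (11) give $\operatorname{Var}\Psi(W)\le C\eta^2\sigma^2+\varepsilon$. Since $(1-\alpha)u=v$,
$$r+\Psi(W)=h+\langle v,S-y\rangle-\sqrt{\alpha a}\,\langle u,G\rangle.$$
The two terms on the left are uncorrelated, and $G$ is independent of $Z$. Taking variances and using $(1-\alpha)a|u|^2=s|v|^2$, we obtain
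$$\operatorname{Var}_\mu(h+\langle v,S\rangle)=\sigma^2+s|v|^2+O(\eta\sigma^2)+\varepsilon.\tag{12}$$

**Removing the additive error.** Now let $h$ be any additive function with centred terms. By scaling, assume $\sigma=1$. Consider the quadratic form
$$Q(h)=\operatorname{Var}_\mu(h+\langle v(h),S\rangle)-s|v(h)|^2-\sum_i\operatorname{Var}_\mu h_i.$$
By Lemma 6(a), the last sum is $(1+O(1/s))\sigma^2$.

Write $|h|_1=\sum_i\mathbb E_{P_i}|h_i|$. The diagonal terms $\operatorname{Var}_\mu h_i$ cancel in $Q$. So Lemma 6(a) for $|J|\le2$, together with $|S|\le2n$ and $|v(h)|\le2|h|_1/s$, bounds the associated bilinear form:
$$|Q(h,h')|\le Cn^2|h|_1|h'|_1.$$
Truncate each $h_i$ at $\pm n^3s$ and recentre it, obtaining $\bar h$. This function is moderate, and its value of $\sigma$ is at most $1$. Moreover,
$$|h-\bar h|_1\le\frac{2}{n^3s},\qquad|h|_1,\ |\bar h|_1\le\sqrt n.$$
Thus $|Q(h)-Q(\bar h)|\le C/s$, while (12) gives $|Q(\bar h)|\le C\eta+\varepsilon$.

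Choose $C_1$ so that this last $\varepsilon$ is at most $1/s$. Then
$$\big|\operatorname{Var}_\mu(h+\langle v,S\rangle)-1-s|v|^2\big|\le C\eta.$$
Finally choose $C_0$ so that $C\eta\le\delta$. This completes the induction. ∎

### 4.3 Proofs of the lemmas

**Proof of Lemma 6.** Let $I^{(J)}$ be the rate function without the variables in $J$, and put $S_J=\sum_{i\in J}X_i$. By induction and (1), $0\preceq\nabla^2I^{(J)}\preceq1/s$. Also
$$\mathbb E_\mu[y-S\mid Z_J]=s\nabla I^{(J)}(y-S_J),$$
and this has mean zero. The range of $S_J$ has diameter at most $2|J|$. Hence $|\nabla I^{(J)}(y-x)|\le2|J|/s$ for every $x$ in its convex hull.

The density in (a) is proportional to $e^{-I^{(J)}(y-S_J)}$, so its logarithm oscillates by at most $4|J|^2/s$. This proves (a). For $J=\{i\}$, the conditional mean above has norm at most $2$. Applying (5) to the other $n-1$ variables proves (b).

For (c), first let $n\ge2$. By (a), the law of $(Z_i,Z_j)$ has density between $e^{-24/s}$ and $e^{24/s}$ with respect to the product of its marginals. So functions of distinct coordinates have correlation at most $1/2$, and Lemma 5 applies with $\lambda=(n+1)/2$. By induction, the conditional laws have Efron–Stein constant at most $en$. Hence $\operatorname{es}(\mu)\le2en$, which is also true for $n=1$. Finally, $\mathbb E_\mu\operatorname{Var}_\mu(f\mid Z_{-i})\le\mathbb E_\mu(\Delta_if)^2$, because $\mathsf E_if$ depends only on $Z_{-i}$. ∎

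**Lemma 9.** *Let $F$ be moderate. Each of the following substitutions changes $\mathbb EF$ by at most $C\kappa\,\mathbb E|F|+\varepsilon$, where $\mathbb E|F|$ may be computed before or after the substitution.*

*(a) In $F(Z,Z_i',W)$, replace $W$ by $W+x$, where $x$ is a function of $(Z,Z_i')$ with $|x|\le2$.*

*(b) In $F(Z_i,W)$, replace $Z_i$ by an independent draw from $P_i$. Here $F$ may also depend on further variables independent of these.*

*In addition, for fixed $x$ with $|x|\le2\sqrt{sL}$,*
$$\|F(W+x)\|\le e^{C\kappa|x|}\|F(W)\|+2e^{-L/2}\sup|F|.\tag{13}$$

*Proof.* Given $(Z,Z_i')$, the vector $W$ is Gaussian with covariance $\alpha a$. Under either law, the log-likelihood ratio for a shift by $x$ is Gaussian, with variance $|x|^2/(\alpha a)$ and mean plus or minus half of that. When $|x|\le2\sqrt{sL}$, it is therefore $O(\kappa|x|)$ outside an event of probability at most $2e^{-L}$. This proves (a) and (13).

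For (b), exchange $Z_i$ and $Z_i'$ in $(Z,Z_i',W)$, keeping $W$ fixed. The log-likelihood ratio is
$$\frac{2\langle W-S,X_i'-X_i\rangle-|X_i'-X_i|^2}{2a}.$$
We have $W-S=(1-\alpha)(y-S)+\sqrt{\alpha a}\,G$. Condition on $(Z_i,Z_i')$ and apply Lemma 6(b). It shows that the log-likelihood ratio exceeds $C\kappa$ in absolute value with probability at most $2e^{-L}$. That event is invariant under the exchange, so it has the same probability under both laws. ∎

We now remove one variable. Let $\pi_w^i$ be the law of $Z_{-i}$ proportional to
$$\exp\Big(-\Big|\sum_{j\ne i}X_j-w\Big|^2\Big/2a\Big)\prod_{j\ne i}P_j.$$
Then $\pi^i_{W-X_i}$ is the law of $Z_{-i}$ given $(Z_i,W)$. In the setting of (9), put
$$\rho(w)=\int\mathsf E_ig\,d\pi_w^i-\Phi(w).$$

**Lemma 10.** *Fix $x$ with $|x|\le2$, and let $R$ be either $\langle x,U\rangle$ or $\rho$. For $|t|\le1$,*
$$\|R(W+tx)-R(W)\|\le C\eta\,\|R(W)\|+\varepsilon.$$

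*Proof.* Put
$$T=\sqrt{sL}=L/\kappa,\qquad\zeta=\langle x,S-y\rangle/a,\qquad\zeta_i=\langle x,S-X_i-y\rangle/a.$$
Moving $w$ to $w+tx$ tilts $\pi_w$ by $e^{t\zeta}$ and $\pi_w^i$ by $e^{t\zeta_i}$. By Lemma 6(b), both $\mathbb Ee^{T|\zeta|}$ and $\mathbb Ee^{T|\zeta_i|}$ are at most $e^{CL}$. So, with a larger $C$, the event
$$\Omega=\Big\{\int e^{T|\zeta|}d\pi_W\le e^{CL}\ \text{ and }\int e^{T|\zeta_i|}d\pi_W^i\le e^{CL}\Big\}$$
has probability $1-\varepsilon$. This follows from Markov's inequality, with Lemma 9(a) used to pass from $W-X_i$ to $W$ in the second condition.

For complex $z$, set $m(z)=\int e^{z\zeta}d\pi_W$ and $m_i(z)=\int e^{z\zeta_i}d\pi_W^i$. Let $M=m^2$ if $R=\langle x,U\rangle$, and $M=mm_i$ if $R=\rho$. On $\Omega$, Jensen's inequality gives
$$e^{-C\kappa|t|}\le M(t)\le e^{C\kappa|t|}\qquad(-T\le t\le T).\tag{14}$$
Multiplication by $M$ clears the denominators in $R(W+tx)$. Hence
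$$F(t)=\mathbf 1_\Omega\,M(t)\,R(W+tx)$$
extends to an entire $L^2$-valued function. Since $g$, $u$ and $\zeta$ are moderate, there is a moderate constant $H\ge\sup|R|$ with $\|F(z)\|\le He^{CL}$ for $|z|\le T$.

Put $\beta=\|R(W)\|+2He^{-L/2}$. The function $\psi(z)=\ln(\|F(z)\|/\beta)$ is subharmonic. By (13) and (14), $\psi(t)\le C\kappa|t|$ on $[-T,T]$. On the circle $|z|=T$ we have $\psi\le CL=C\kappa|z|$.

In the upper half-disc write $z=\mathrm i\xi$, where $\xi=|z|e^{\mathrm i\gamma}$ and $|\gamma|\le\pi/2$. The harmonic function
$$\operatorname{Re}\big(\xi\ln(eT/\xi)\big)=|z|\big(\cos\gamma\,\ln(eT/|z|)+\gamma\sin\gamma\big)$$
is at least $|z|$ on the boundary. The maximum principle, applied in both half-discs, gives
$$\psi(z)\le C\kappa|z|\big(\ln(T/|z|)+3\big).$$
On the circle $|z|=1/\eta$ we have $\kappa|z|=1/\ln L$ and $T/|z|=L\ln L$. So $\|F\|\le C\beta$ there. Cauchy's formula gives $\|F(t)-F(0)\|\le C\eta\beta$ for $|t|\le1$.

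For these $t$, (14) gives $M(t)=1+O(\kappa)$ on $\Omega$. The complement of $\Omega$ contributes $\varepsilon$, and the lemma follows. ∎

**Proof of Lemma 7.** Put
$$r'=\Delta_ig-\Phi(W)+\Phi(W-X_i)=\Delta_if-\int_0^1\langle X_i,U(W-tX_i)\rangle\,dt.$$
Then $r=r'+\mathsf E_ig-\Phi(W-X_i)$. Conditioning on $(Z_i,W)$ shows that, for every bounded function $B'$ of $(Z_i,W)$,
$$\mathbb E[rB']=\mathbb E\big[(r'+\rho(W-X_i))B'\big].\tag{15}$$

We claim that
$$\|r'-\Delta_if+\langle X_i,U(W)\rangle\|\le C\eta\|U\|_i+\varepsilon,\tag{16}$$
$$\|\rho(W-X_i)-\rho(W)\|\le C\eta\|\rho(W)\|+\varepsilon.\tag{17}$$
The expressions inside the norms on the left depend only on $(Z_i,W)$. Replace $Z_i$ by $Z_i'$ using Lemma 9(b). Then apply Lemma 10 for each fixed value $x$ of $X_i'$, and average the squares. This proves both claims.

Take $B'=\rho(W)$ in (15). The left side vanishes by (10). Hence (17), and then (16), give
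$$\|\rho(W)\|\le2\|r'\|+\varepsilon\le C(\|\Delta_if\|+\|U\|_i)+\varepsilon.\tag{18}$$
Now take $B'=B$. By assumption $\mathbb E[\rho(W)b(Z_i',W)]=0$, so Lemma 9(b) gives
$$|\mathbb E[\rho(W)B]|\le C\kappa\|\rho(W)\|\,\|B\|+\varepsilon.$$
Insert this and (16)–(18) into (15). ∎

**Proof of Lemma 8.** Let $f$ be moderate and take $u=0$ in (9). Apply Lemma 7 with $B=\langle X_i,\nabla\Phi(W)\rangle$ and sum over $i$. By (10) and Lemma 9(b),
$$0\le a\mathbb E|\nabla\Phi(W)|^2\le(1+C\eta)\,\mathcal E(f)^{1/2}\|\nabla\Phi\|_\Sigma-(1-C\eta)\|\nabla\Phi\|_\Sigma^2+\varepsilon.$$
Therefore $\|\nabla\Phi\|_\Sigma\le2\mathcal E(f)^{1/2}+\varepsilon$.

Define $\mathcal Tf=\mathbb E[\Phi(W)\mid Z]$. This is a self-adjoint Markov operator on $L^2(\mu)$ with spectrum in $[0,1]$. Changing $Z_i$ to $Z_i'$ translates the conditional law of $W$ by $\alpha(X_i'-X_i)$. By Jensen's inequality and parts (a) and (b) of Lemma 9,
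$$\|\Delta_i\mathcal Tf\|\le\alpha\int_0^1\big\|\langle X_i'-X_i,\nabla\Phi(W+t\alpha(X_i'-X_i))\rangle\big\|\,dt\le2\alpha\|\nabla\Phi\|_i+\varepsilon.$$
Since $\alpha=1/16$, we get
$$\mathcal E(\mathcal Tf)^{1/2}\le\tfrac14\,\mathcal E(f)^{1/2}+\varepsilon.$$

The operator $\mathcal T$ does not increase the supremum norm, so this can be iterated with the same $\varepsilon$. For centred $f$, Lemma 6(c) then gives
$$\|\mathcal T^kf\|\le(ns)^C(4^{-k}+e^{-cL})\qquad\text{for all }k.$$
Take $k=\lceil cL/2\rceil$, so that $2^k\|\mathcal T^kf\|\le\varepsilon$. We have $\lambda\le\frac12+(2\lambda)^{2k}$ on $[0,1]$. The spectral theorem yields
$$\|\mathbb E[f\mid W]\|^2=\langle f,\mathcal Tf\rangle_{L^2(\mu)}\le\tfrac12\|f\|^2+\varepsilon.\tag{19}$$

Finally, centre $\Psi(W)$ and take $f=\mathbb E[\Psi(W)\mid Z]$. This is centred, and it is moderate because $\nabla\Psi$ and $S$ are. By (19),
$$\|f\|^2=\mathbb E\big[\Psi(W)\,\mathbb E[f\mid W]\big]\le\tfrac12\|\Psi(W)\|^2+\tfrac14\|f\|^2+\varepsilon.$$
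So $\|f\|^2\le\frac23\|\Psi(W)\|^2+\varepsilon$. The Gaussian Poincaré inequality [6], applied conditionally on $Z$, gives
$$\|\Psi(W)\|^2\le\|f\|^2+\alpha a\,\mathbb E|\nabla\Psi(W)|^2.$$
Combining the last two bounds proves the lemma, since $3\alpha\le1$. ∎
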